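# Offline Constrained Reinforcement Learning with $I$ Constraints Needs $I+1$ Memory States

Claude

*Autonomous unpublished manuscript*

## Abstract

A feasible constrained Markov decision process has a stationary optimal policy. Primal-dual algorithms for offline constrained reinforcement learning nevertheless return a mixture of policies, which must remember the component it drew. We ask whether this memory can be removed or compressed, and show that in the worst case it cannot. For every table of policy values, there are instances on which learned controllers with $m$ memory states are no better than the best mixture of $m$ policies, up to an arbitrarily small error. The controller may rewrite its memory, read a clock and act outside the policy class. The result holds for any prescribed number of logged transitions, even with exact critics, Bellman completeness for the policy class, coverage of all policies and a realizable optimal importance weight. Consequently, $I$ constraints require exactly $I+1$ memory states. For $m$ up to a constant fraction of $I$, the optimal error is $\Theta(\min\{1,\sqrt{\log(2I/m)/m}\})$.

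## 1 INTRODUCTION

Offline constrained reinforcement learning (RL) uses logged data to find a high-reward policy whose $I$ expected costs stay below given thresholds. With function approximation, the algorithms MBCL of Le et al. [14] and PDCA of Hong, Li and Tewari [10] optimize over the convex hull $\mathrm{Conv}(\Pi)$ of a policy class. They return a *mixture*: one policy is drawn at the start of each episode and followed to its end.

A mixture is not Markov, because it has to remember its draw. This looks like an artifact of the analysis. Every mixture has the same occupancy measure as some stationary policy [1], and practical methods such as COptiDICE [15] return Markov policies. Yet Hong et al. find that a transformer policy tends to beat the other methods on their benchmark, and suggest its non-Markovian form as the reason. We therefore ask:

> How much memory must the output of an offline constrained learner have?

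One way to save memory is to drop components from the mixture. A general controller has more options, since it can infer things from the current state and reuse its memory over time. With known dynamics, these options remove the need for memory altogether. We show that offline they give no worst-case gain. Our contributions are as follows.

- We prove that, for every table of policy values, the worst-case error of learned $m$-state controllers equals the error of the best mixture of $m$ policies (Theorem 2).
- We deduce that $I+1$ memory states are necessary and sufficient. Markov outputs can lose a fraction arbitrarily close to $I/(I+1)$ of the value range, on instances that a mixture solves exactly without data (Corollary 1).
- We show that the threshold $I+1$ and the trade-off between memory and error persist at every discount factor $\gamma\ge 1/2$, with polynomial coverage and complexity parameters (Theorem 3).
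- We show that PDCA's policy optimization oracle excludes these instances because it forces $\Pi$ itself to contain a nearly optimal policy (Proposition 1).

### 1.1 Related Work

**Small Mixtures.** It is classical that $I+1$ components suffice for $I$ constraints [5]. Cai et al. [2] compute mixtures of worst-case optimal size, and Reis and Rothvoss [16] bound the error of sparser convex combinations. Lower bounds of this kind concern mixtures only. They cannot extend to general controllers in a known model, where one memory state is enough.

**Lower Bounds for Offline RL.** Foster et al. [6] and Jia et al. [11] show that realizability and concentrability do not suffice for policy optimization or evaluation. We borrow their device of hiding a small model behind many randomly named states. In their instances the values are hard to learn, whereas in ours the values and an optimal mixture are known in advance. Ko et al. [13] extend the guarantees for offline constrained RL to partial coverage when $\Pi$ contains an optimal policy. Their counterexamples concern particular saddle-point and policy-extraction procedures.

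**Memory under Model Uncertainty.** History dependence is known to help for robust objectives [8, 18] and Bayesian objectives [9]. Our proofs also pass through a problem with an uncertain model. We show that this uncertainty can survive exact critics and full coverage, and we determine how much memory it forces. Table 1 summarizes the comparison.

*Table 1: Negative results for constrained and offline RL.*

| Work | What is ruled out | Setting |
|---|---|---|
| [2] | Mixtures with few components | Known model |
| [6, 11] | Efficient optimization or evaluation | No Bellman completeness |
| [8] | Markov policies | Robust objective |
| [13] | Particular procedures | Partial coverage |
| This paper | Every learner with an $m$-state output, $m\le I$ | Exact critics, completeness, full coverage |

## 2 PRELIMINARIES & NOTATIONS

### 2.1 Constrained Markov Decision Process

We use the setting of [10]. A constrained Markov decision process (CMDP) has finite spaces $\mathcal S,\mathcal A$, an initial state $s_0$ and a discount factor $\gamma$. The reward $R$ and costs $C_1,\dots,C_I$ are known and lie in $[0,1]$. The transition kernel is unknown. Write $H=1/(1-\gamma)$.

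We collect the objectives in a loss vector $\ell=(1-R,C_1,\dots,C_I)$, indexed by $0,\dots,I$. For any policy $\sigma$, let
$$v(\sigma)=(1-\gamma)\,\mathbb E^\sigma\sum_{t\ge0}\gamma^t\ell(s_t,a_t).$$
Let $\Pi$ be a finite class of stationary policies, and let $b_1,\dots,b_I\in[0,1]$ be feasible thresholds. Let $\pi^\star$ minimize $v_0$ over $\mathrm{Conv}(\Pi)$ subject to $v_i\le b_i$ for $i\ge1$, and put $b_0=v_0(\pi^\star)$. The *error* of $\sigma$ is
$$\mathrm{err}(\sigma)=\max_{0\le i\le I}\,(v_i(\sigma)-b_i)_+ .$$
This is the larger of its suboptimality and its constraint violation, as a fraction of $H$.

### 2.2 Controllers and Sparse Mixtures

**Definition 1 (Controller).** An *$m$-state controller* draws an initial memory $z_0\in[m]$. At time $t$ it draws $(a_t,z_{t+1})\in\mathcal A\times[m]$ from an arbitrary kernel $\sigma_t(\cdot\mid s_t,z_t)$.

One-state controllers are the randomized, time-dependent Markov policies. A mixture of $m$ stationary policies is an $m$-state controller that never rewrites its memory.

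**Definition 2 (Table).** A *table* $(V,b)$ consists of a matrix $V\in[0,1]^{(I+1)\times N}$ and thresholds $b_1,\dots,b_I\in[0,1]$. We require some probability vector $\nu$ to satisfy $(V\nu)_i\le b_i$ for all $i\ge1$, and let $b_0$ be the least value of $(V\nu)_0$ among such vectors. Define
$$e(\nu)=\max_{0\le i\le I}((V\nu)_i-b_i)_+,\qquad \Delta_m(V,b)=\min_{|\mathrm{supp}\,\nu|\le m}e(\nu),\qquad \Delta(I,m)=\sup_{(V,b)}\Delta_m(V,b).$$

If the columns of $V$ are the loss vectors of the policies in $\Pi$, then $\Delta_m(V,b)$ is the error of the best mixture of $m$ of them.

### 2.3 Offline Dataset

Let $d^\sigma$ be the discounted occupancy measure of $\sigma$, let $\mu$ be the behavior policy, and let $w^\sigma=d^\sigma/d^\mu$. A dataset of *$n$ transitions* consists of independent triples $(s,a,s')$, with $(s,a)\sim d^\mu$ and $s'$ drawn from the kernel. We also consider $n$ independent *trajectories* of $\mu$.

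A learner maps the dataset to a controller, possibly at random. The error is that of the controller it returns. Randomness that is redrawn in each episode and then retained counts as memory.

### 2.4 Function Approximation

Our lower bounds hold under the following favorable conditions. Here $Q^\pi_U$ and $\mathcal T^\pi_U$ denote the action-value function and Bellman operator of $\pi$ for a signal $U$.

**Definition 3 (Benign family).** Consider a finite family of CMDPs that differ only in their kernels. They share thresholds, a policy class $\Pi\ni\mu$, a value class $\mathcal F=\bigcup_U\mathcal F_U$ and a weight class $\mathcal W$. The family is *benign* if every member satisfies the following.

1. **Exact critics and completeness.** For all $\pi\in\Pi$ and $U\in\{R,C_1,\dots,C_I\}$, we have $Q^\pi_U\in\mathcal F_U$ and $\mathcal T_U^\pi\mathcal F_U\subseteq\mathcal F_U$. Moreover, $Q^\pi_U$ is the same function in all members.
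2. **Coverage.** We have $\|w^\sigma\|_\infty\le C$ for every policy $\sigma$, and $\|w\|_\infty\le C$ for every $w\in\mathcal W$.
3. **Weight realizability.** Some $\pi^\star\in\mathrm{Conv}(\Pi)$ is optimal among all policies and has $w^{\pi^\star}\in\mathcal W$.

The *size* of the family is $\max\{|\mathcal A|,|\Pi|,|\mathcal W|,\log|\mathcal F|,C\}$.

The learner knows the family, and hence knows $\mu$ and every $Q_U^\pi$. It can even list $|\mathcal W|$ stationary policies, one of which is exactly optimal, namely $\pi_w(a\mid s)\propto w(s,a)\mu(a\mid s)$. A benign family satisfying Slater's condition meets Assumptions 1–5 of [10].

## 3 ALGORITHM & MAIN RESULTS

### 3.1 Returning a Sparse Mixture

The upper bound follows from standard convex geometry. Suppose that offline policy evaluation gives a matrix $\widehat V$ with entries in $[0,1]$, whose columns estimate $v(\pi)$, $\pi\in\Pi$, to entrywise accuracy $\xi$. Relax each threshold to $\min\{1,b_i+\xi\}$, and return the best mixture of at most $m$ policies for the estimated table.

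**Theorem 1.** *The returned mixture has error at most $\Delta(I,m)+2\xi$. Moreover:*

*(a) $\Delta(I,m)=0$ if and only if $m\ge I+1$.*

*(b) $\Delta(I,1)=I/(I+1)$.*

*(c) For an absolute constant $c_0$ and all $m\le I/c_0$,*
$$\Delta(I,m)=\Theta\left(\min\left\{1,\sqrt{\frac{\log(2I/m)}{m}}\right\}\right).$$

In a benign family we may take $\xi=0$ and ignore the data.

### 3.2 Main Results

Our main theorem says that no other use of memory improves on this algorithm, whatever the table.

**Theorem 2.** *Let $(V,b)$ be a table with $N$ columns, and let $\eta\in(0,1)$. There is $H_0=\exp(O(N^2\log(N+2)/\eta))$ such that, for every $H\ge H_0$ and every $n$, some benign family of size $\mathrm{poly}(I,H)$ has the following properties.*

*(a) For some $\alpha\in[1-\eta,1]$, the thresholds are $\alpha b_i$, and the loss vectors of $\Pi\setminus\{\mu\}$ are the columns of $\alpha V$.*

*(b) For every $m$, every learner that maps $n$ transitions to an $m$-state controller $\widehat\sigma$ satisfies, on some member,*
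$$\mathbb E\,\mathrm{err}(\widehat\sigma)\ge\Delta_m(V,b)-\eta .$$

*Part (b) also holds for $n$ trajectories if $n\le2^{H/H_0}$.*

By (a), a mixture of $m$ policies has error at most $\Delta_m(V,b)$ on every member, so (b) is tight. Only the number of states grows with $n$. The family satisfies Slater's condition whenever some column of $V$ is strictly feasible. Taking the supremum over tables and applying Theorem 1 gives the following.

**Corollary 1.** *Consider learners that return $m$-state controllers and use a number of transitions bounded by any function of $I$, $H$ and the size of the family. The infimum of the expected errors they can guarantee on all benign families is exactly $\Delta(I,m)$. It vanishes if and only if $m\ge I+1$, and it equals $I/(I+1)$ for Markov outputs.*

Theorem 2 uses a long horizon to obtain the exact constant. The next result applies at short horizons too.

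**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $\gamma\ge1/2$, $1\le m\le I$ and $n$. Some benign family of size $\mathrm{poly}(I,H)$, with Slater margin $\Omega(1/I)$, forces every learner mapping $n$ transitions to an $m$-state controller to satisfy, on some member,*
$$\mathbb E\,\mathrm{err}(\widehat\sigma)\ge c\,\frac{I+1-m}{I^2}.$$
*If $m\le I/c_0$, the right side can be replaced by $c\min\{1,\sqrt{\log(2I/m)/m}\}$. Both bounds also hold for $n\le2^H$ trajectories.*

### 3.3 The Role of the Policy Optimization Oracle

In addition to its numbered assumptions, PDCA uses a no-regret oracle with outputs in $\Pi$. Let
$$\Lambda(\pi,\lambda)=v_0(\pi)+\sum_{i\ge1}\lambda_i(v_i(\pi)-b_i).$$
Assume that some $\pi\in\Pi$ has $v_i(\pi)\le b_i-\varphi$ for all $i\ge1$, where $\varphi>0$. Restrict the multipliers to $\lambda\ge0$ with $\|\lambda\|_1\le B=1+1/\varphi$.

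**Proposition 1.** *Suppose $\pi_1,\dots,\pi_K\in\Pi$ and multipliers $\lambda_1,\dots,\lambda_K$ satisfy*
$$\frac1K\sum_k\big(\Lambda(\pi_k,\lambda_k)-\Lambda(\pi^\star,\lambda_k)\big)\le\xi,\qquad \Lambda(\pi_k,\lambda_k)\ge\max_\lambda\Lambda(\pi_k,\lambda)-\xi\quad\text{for all }k.$$
*Then $\frac1K\sum_k\mathrm{err}(\pi_k)\le2\xi$.*

Lemma 8 and the proof of Lemma 9 in [10] establish these two hypotheses for PDCA. Thus, when its guarantee applies, a single iterate is already good. Theorems 2 and 3 concern the remaining case, in which $\mathrm{Conv}(\Pi)$ improves on $\Pi$. That greedy treatment of constraints prevents errors from cancelling across iterates is known from [17, 19].

## 4 ANALYSIS

This section outlines the lower bounds. Full proofs are in the appendices.

Consider two policies, one earning reward at unit cost and the other earning nothing for free, with a budget of $1/2$. Suppose that their paths sometimes meet at a shared state. A Markov policy reproduces their even mixture by randomizing there in proportion to the two arrival rates. The mixture itself does not need these rates. We arrange that neither the critics nor the data reveal them.

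### 4.1 Offline Learning Contains a Relay Game

**Definition 4 (Relay game).** Fix $N$, $T$ and $\rho\in(0,1/2]$. A *schedule* is a sequence $\Theta=(\Theta_1,\dots,\Theta_T)$ of subsets of $[N]$. An *$m$-state player* draws an initial type $j_1\in[N]$ and a memory in $[m]$. In stage $t$, it first updates its memory using its current type and memory. Then one of three things happens.

- If $j_t\in\Theta_t$, the player is *held*.
- Otherwise, with probability $1-\rho$, its type is *kept*.
- With the remaining probability $\rho$, its type is *erased*.

In the first two cases $j_{t+1}=j_t$, and the player may update its memory knowing its type and which case occurred. After an erasure, it draws $j_{t+1}$ and a new memory using its memory alone. All rules may be randomized and depend on $t$, but they do not depend on $\Theta$. Let $\nu_\Theta$ be the law of $j_{T+1}$.

**Lemma 1 (Embedding).** *Fix a table $(V,b)$ with $N$ columns, a relay game, a distribution of schedules, integers $G,L,n\ge1$ and $\gamma\ge1/2$. Put*
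$$D=1+T(L+2),\qquad\alpha=(1-\rho)\gamma^D.$$
*There is a benign family of size $\mathrm{poly}(I,N,T,G,L,H,1/\rho)$ with thresholds $\alpha b_i$, in which the loss vectors of $\Pi\setminus\{\mu\}$ are the columns of $\alpha V$. For every $m$, a learner that maps $n$ transitions to an $m$-state controller satisfies, on some member,*
$$\mathbb E\,\mathrm{err}(\widehat\sigma)\ge\alpha\inf_{m\text{-state players}}\mathbb E_\Theta\, e(\nu_\Theta)-\frac{3T}{G}.$$
*The same holds for $n$ trajectories if $n\le2^{L-1}$.*

### 4.2 A Random Schedule Makes Every Player Sparse

Let $\mathrm{top}_m(\nu)$ be the sum of the $m$ largest entries of $\nu$.

**Lemma 2 (Collapse).** *Let $\delta\in(0,1/2]$ and $\rho=\delta$. There is a distribution of schedules of length $T=\exp(O(N^2\log(N+2)/\delta))$ such that, for every $m$, every $m$-state player satisfies*
$$\mathbb E_\Theta\,\mathrm{top}_m(\nu_\Theta)\ge1-3\delta.$$

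The schedule holds types one after another, at a random time scale. The final type then almost always equals a quantity determined before an erasure. That quantity must pass through the memory, so it can take essentially only $m$ values. Lemmas 1 and 2 give Theorem 2.

For Theorem 3, one stage is enough. Let $u$ be the uniform distribution on $[N]$.

**Lemma 3 (One stage).** *Let $T=1$ and $\rho=1/2$, and let $\Theta_1$ be a uniformly random subset of $[N]$. Every $m$-state player satisfies*
$$\mathbb E\|\nu_\Theta-u\|_1\ge(1-m/N)/7.$$

## 5 CONCLUSION

The mixtures returned by offline constrained RL algorithms carry memory that can be statistically necessary. In the worst case, dropping components is the best way to reduce it, and $I$ constraints require $I+1$ memory states.

Our hard instances are complete for the evaluation operators of $\Pi$. We do not claim the result under completeness for the Bellman optimality operators as well. We also leave open whether Theorem 2 holds at a polynomial horizon, and the order of $\Delta(I,m)$ for $I/c_0<m\le I$.

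# Supplementary Materials

## A THE RELAY GAME

### A.1 Proof of Lemma 2

The choice of a random scale follows an idea from sequence prediction [3, 4]. The last step is a common-information argument in the spirit of [7].

**The Schedule.** Put
$$q=N+2,\qquad h=\lceil Nq/\delta\rceil,\qquad r_0=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad T=r_0q^h.$$
For $r=0,\dots,h$, partition $[T]$ into consecutive *level-$r$ blocks* of length $r_0q^r$. Draw $r$ uniformly from $[h]$, and then draw a uniform level-$r$ block $\mathcal B$. Name its $q$ children, from left to right,
$$\mathcal B_{\rm past},\ \mathcal B_{\rm gap},\ \mathcal B_1,\dots,\mathcal B_N.$$
Set $\Theta_t=\emptyset$ before $\mathcal B_1$, set $\Theta_t=[k]$ on $\mathcal B_k$, and set $\Theta_t=[N]$ afterwards.

Let $j_1,\dots,j_T$ be the player's types under the *empty* schedule, generated independently of $\mathcal B$. Define
$$X=\min\{j_t:t\in\mathcal B_{\rm past}\},$$
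and let $Y$ be the value of $j_t$ at the first $t$ with $j_t\in\Theta_t$. Such a time exists because $\Theta_t=[N]$ on $\mathcal B_N$.

The run under $\Theta$ can be coupled to agree with this run until it is first held. The sets $\Theta_t$ increase, so it is then held forever. Hence $Y$ has law $\nu_\Theta$ given $\mathcal B$.

**The Past Predicts the Final Type.** Fix the sequence $j_1,\dots,j_T$. Let $f_r\in[1,N]$ be the average number of distinct types in a level-$r$ block. Count the pairs consisting of a child of $\mathcal B$ and a type that occurs in $\mathcal B$ but not in that child. The expected count is
$$\frac1h\sum_{r=1}^hq(f_r-f_{r-1})\le\frac{qN}h\le\delta.$$
So with probability at least $1-\delta$, all children contain the same set of types.

On this event, no type below $X$ occurs in $\mathcal B$, and $X$ occurs in $\mathcal B_X$. Therefore $Y=X$. Writing $p_{\mathcal B}=\mathbb P(X\ne Y\mid\mathcal B)$, we obtain $\mathbb E\,p_{\mathcal B}\le\delta$.

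**The Prediction Passes Through the Memory.** Now fix $\mathcal B$. Let $t^\star$ be the first stage in $\mathcal B_{\rm gap}$ with an erasure. It exists except with probability $(1-\delta)^{r_0}\le\delta$, and it is independent of $X$. Let $Z$ be the memory at that erasure.

Given $(t^\star,Z)$, the later types are independent of $X$, and hence so is $Y$. For each $t\in\mathcal B_{\rm gap}$, it follows that
$$\mathbb P(X=Y,\ t^\star=t)\le\sum_{z=1}^m\max_j\mathbb P(X=j,\ t^\star=t,\ Z=z)\le\mathbb P(t^\star=t)\,\mathrm{top}_m(\mathrm{Law}(X)).$$
The second inequality holds because there are at most $m$ maximizers and $X$ is independent of $t^\star$.

Summing over $t$ gives $\mathrm{top}_m(\mathrm{Law}(X))\ge1-p_{\mathcal B}-\delta$. Replacing $X$ by $Y$ loses at most $p_{\mathcal B}$, so
$$\mathrm{top}_m(\nu_\Theta)\ge1-2p_{\mathcal B}-\delta.$$
Taking expectations completes the proof. ∎

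### A.2 Proof of Lemma 3

Let $\beta$ be the law of $j_1$. Let $K_j$ be the law of $j_2$ given $j_1=j$ and an erasure. It factors through the memory as $K_j(k)=\sum_zP_1(z\mid j)P_2(k\mid z)$. Therefore
$$\sum_jK_j(j)\le\sum_{z,j}P_2(j\mid z)=m.$$
Put $\phi=\sum_j\beta_j(1-K_j(j))$. Since $K_j(j)\in[0,1]$,
$$1-\phi\le m/N+\tfrac12\|\beta-u\|_1.\tag{1}$$

Let $\varepsilon_j=1$ if $j\in\Theta_1$, and $\varepsilon_j=-1$ otherwise. Writing $\mathbf e_j$ for the point mass at $j$, we have
$$\nu_\Theta=\beta+\sum_j\beta_j\frac{1-\varepsilon_j}4(K_j-\mathbf e_j).$$
In particular, $\|\nu_\Theta-\beta\|_1\le\phi$.

Let $\Xi=\mathbb E\|\nu_\Theta-u\|_1$. The signs are independent and fair, so
$$\Xi\ge\mathbb E\langle\varepsilon,\nu_\Theta-u\rangle=\phi/4.$$
Thus $\phi\le4\Xi$ and $\|\beta-u\|_1\le\Xi+\phi\le5\Xi$. Substituting into (1) gives $1-m/N\le7\Xi$. ∎

## B OFFLINE LEARNING CONTAINS THE RELAY GAME

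This appendix proves Lemma 1.

### B.1 The Family

A *world* $\omega=(\Theta,c^\star)$ consists of a schedule and a *fair entrance* $c^\star\in[G]$. The fair entrance is what makes the optimal weight realizable.

**Actions and Policies.** The actions are a special action $\circ$ and the pairs $(c,j)\in[G]\times[N]$. We call $c$ the entrance of the action and $j$ its type. The policy $\pi_{c,j}$ always plays $(c,j)$.

Let $\kappa=1/(GN+G/\rho)$. In every state, $\mu$ plays each pair with probability $\kappa$ and plays $\circ$ with probability $\kappa G/\rho$. Set $\Pi=\{\pi_{c,j}\}_{c,j}\cup\{\mu\}$.

**Latent States.** The latent space $\mathcal X$ contains:

- $s_0$, $\mathsf{fail}$, and $\mathsf{gate}_{t,j}$ for $t\in[T+1]$ and $j\in[N]$;
- decision states $\mathsf{held}_{t,j}$, $\mathsf{kept}_{t,j}$ and $\mathsf{erased}_t$ for $t\in[T]$ and $j\in[N]$;
- corridor states $(t,c,j,l,\chi)$ for $t\in[T]$, $c\in[G]$, $j\in[N]$, $l\in[L]$ and $\chi\in\{0,1\}$.

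The *label* of a corridor state omits the bit $\chi$. Every other state is its own label.

The states $\mathsf{gate}_{T+1,j}$ and $\mathsf{fail}$ are absorbing. Their loss vectors are $(1-\rho)V_j$ and $\mathbf 1$ respectively, where $V_j$ is column $j$ of $V$. All other losses are zero. The remaining transitions are listed below, and all unassigned probability goes to $\mathsf{fail}$.

| State | Action | Next state |
|---|---|---|
| $s_0$ | type $j$ | $\mathsf{gate}_{1,j}$ |
| $s_0$ | $\circ$ | with probability $\rho$, a uniform state of $\mathcal X\setminus\{s_0\}$ |
| $\mathsf{gate}_{t,j}$, $t\le T$ | $(c,j)$ | $(t,c,j,1,\chi)$, where $\chi$ is a fair bit if $c=c^\star$, and $\chi=\mathbb 1\{j\in\Theta_t\}$ otherwise |
| $\mathsf{gate}_{t,j}$, $t\le T$ | $\circ$ | with probability $\rho$, as in the previous row, with $c$ uniform and $\chi$ flipped |
| $(t,c,j,l,\chi)$, $l<L$ | $(c,j)$ | $(t,c,j,l+1,\chi)$ |
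| $(t,c,j,L,1)$ | $(c,j)$ | $\mathsf{held}_{t,j}$ |
| $(t,c,j,L,0)$ | $(c,j)$ | $\mathsf{erased}_t$ with probability $\rho$, otherwise $\mathsf{kept}_{t,j}$ |
| $\mathsf{held}_{t,j}$ or $\mathsf{kept}_{t,j}$ | type $j$ | $\mathsf{gate}_{t+1,j}$ |
| $\mathsf{held}_{t,j}$ | type $k\ne j$ | $\mathsf{gate}_{t+1,k}$ with probability $\rho$ |
| $\mathsf{erased}_t$ | type $k$ | $\mathsf{gate}_{t+1,k}$ |

Every run is absorbed within $D$ steps.

**Observed States.** For an integer $M$ chosen below, let
$$\mathcal S=\{s_0\}\cup\big((\mathcal X\setminus\{s_0\})\times[M]\big),$$
and give $(x,i)$ the label of $x$. Let $\psi$ be a label-preserving permutation of $\mathcal S$.

The CMDP $\mathcal M_{\omega,\psi}$ follows the latent dynamics. Each visit to a latent state $x\ne s_0$ appears as $\psi(x,i)$, with a fresh uniform $i\in[M]$. This process is Markov on $\mathcal S$ because $\psi$ is a bijection. The family consists of all $\mathcal M_{\omega,\psi}$, with thresholds $\alpha b_1,\dots,\alpha b_I$.

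### B.2 The Family Is Benign

**Exact Critics and Completeness.** Start at the last state of a corridor of type $j$. Play the corridor's action, followed by an action of type $k$. For either value of $\chi$, the run reaches $\mathsf{gate}_{t+1,k}$ with probability $1$ if $k=j$, and with probability $\rho$ if $k\neq j$. It fails otherwise. If the second action is $\circ$, it fails for either value of $\chi$.

The world affects only the bits. Hence, for any fixed action sequence, the law of the loss sequence depends only on the starting label, and not on $(\omega,\psi)$.

Let $\mathcal F_U$ consist of the action-value functions for $U$ of all sequences that use one policy from $\Pi$ at each step. Policies in $\Pi$ ignore the state, so these functions are the same in all members. The class contains each $Q_U^\pi$. It is closed under $\mathcal T_U^\pi$, which prepends $\pi$ to the sequence. Only the first $D$ steps matter, so $|\mathcal F_U|\le|\Pi|^D$.

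**Coverage.** Under $\mu$, each latent state other than $s_0$ is occupied at time $1$ with probability at least $\kappa/|\mathcal X|$. Thus, for $s\ne s_0$,
$$d^\mu(s,a)\ge\frac{(1-\gamma)\gamma\kappa^2}{|\mathcal X|M}.$$
Every policy has $d^\sigma(s,a)\le1/M$ at these states, and the ratio at $s_0$ is at most $1/\kappa$. We may therefore take $C=2H|\mathcal X|/\kappa^2$, where $|\mathcal X|=O(TGNL)$.

**Optimality.** Call an action at a nonabsorbing state *compliant* if it cannot lead directly to $\mathsf{fail}$. This property depends only on the label. Every other action fails with probability at least $1-\rho$.

A policy using only compliant actions reaches some $\mathsf{gate}_{T+1,j}$ at time exactly $D$. If $\nu$ is the law of this final type, then
$$v(\sigma)=\alpha V\nu.\tag{2}$$

Given any policy, replace each noncompliant action by a fixed compliant one, and couple the two runs until the first replacement. Conditional on the history at that replacement, the original run has expected normalized loss at least $(1-\rho)\gamma^D=\alpha$ in every coordinate. The modified run has loss at most $\alpha$. So the replacement increases no coordinate of $v$. It also needs no extra memory and no knowledge of the world.

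Let $\beta$ solve the linear program defining $b_0$. By (2) and the replacement argument, $\pi^\star=\sum_j\beta_j\pi_{c^\star,j}$ is optimal among all policies. A compliant policy has error $\alpha e(\nu)$.

**Weight Realizability.** Under $\mu$, a gate sends probability $\kappa$ into each of its corridors through the ordinary action. It sends probability $(\kappa G/\rho)(\rho/G)=\kappa$ into the same corridor with the bit flipped. The jump from $s_0$ also produces a fair bit.

By induction on time, the bit is fair given any corridor label. Consequently $d^\mu$ depends only on the label and action, and is the same in every member.

Under $\pi^\star$ the bits are fair as well. Its occupancy measure depends only on the label, the action and $c^\star$. Let $\mathcal W$ consist of the resulting $G$ ratios $w^{\pi^\star}$. Each is bounded by $C$. This verifies Definition 3 and the size bound.

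### B.3 Lower Bound on the Error

Draw $\Theta$ from the given distribution. Draw $c^\star$ and $\psi$ uniformly and independently. It suffices to bound the error averaged over these choices.

**Step 1: State Names Carry Almost No Information.** Consider the experiment that draws the dataset, computes $\widehat\sigma$, and runs $\widehat\sigma$ twice, independently, until absorption. Logged states after absorption can be ignored, since the learner can simulate them. At most $n'=(n+2)(D+1)$ states are shown.

Compare this *real* experiment with an *ideal* one, in which each visit shows an independent uniform state with the correct label. Reveal $\psi$ only as it is needed. At each visit, the pair $(x,i)$ is new except with probability at most $n'/M$. A new pair receives a uniform unused name with its label. This distribution is within total variation $n'/M$ of the uniform distribution on all such names. The two experiments are therefore within total variation $\zeta=2n'^2/M$.

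Let $\bar\sigma$ be the controller that, at each step, draws a uniform state with the current label and passes it to $\widehat\sigma$. It has $m$ memory states and reads only labels. Its loss vector $\bar v$ is a function of $(\omega,\widehat\sigma)$.

Let $Y,Y'$ be the normalized discounted loss vectors of the two runs. The product $(Y_i-\bar v_i)(Y'_i-\bar v_i)$ lies in $[-1,1]$. Its mean is zero in the ideal experiment and $\mathbb E(v_i(\widehat\sigma)-\bar v_i)^2$ in the real one. The latter is therefore at most $2\zeta$. Since the error is $1$-Lipschitz in $v$ for the maximum norm,
$$\mathbb E_{\rm real}\,\mathrm{err}(\widehat\sigma)\ge\mathbb E_{\rm ideal}\,\mathrm{err}(\bar\sigma)-\zeta-\sqrt{2(I+1)\zeta}.$$
Choose $M$ so that the last two terms total at most $1/G$.

**Step 2: Labels Carry Almost No Information.** By Section B.2, $d^\mu$ is the same in all worlds and has fair corridor bits. The labels and action of a sampled transition thus have the same law in every world. For transition data, $\bar\sigma$ is independent of $\omega$ in the ideal experiment.

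For trajectories, compare each world with a reference model in which all entrances are fair. The two label sequences can be coupled to agree unless a corridor entered from a gate is traversed completely. On the first such entry, this requires $L$ consecutive prescribed actions, and any other action ends in $\mathsf{fail}$. Since $\kappa\le1/2$ and $n\le2^{L-1}$, the datasets are within total variation
$$n\kappa^L\le\kappa\le1/G.$$

In either case,
$$\mathbb E_{\rm real}\,\mathrm{err}(\widehat\sigma)\ge\inf_\sigma\mathbb E_\omega\,\mathrm{err}(\sigma)-2/G,\tag{3}$$
where the infimum is over $m$-state controllers that read only labels. By Section B.2, we may restrict it to compliant controllers.

**Step 3: The Fair Entrance Is Rarely Found.** Fix such a controller and a schedule $\Theta$. Run the controller in the model with no fair entrance, where always $\chi=\mathbb 1\{j\in\Theta_t\}$.

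This run is a play of the relay game. Each stage occupies a fixed interval of time. The labels in a corridor do not reveal the bit, so traversing it updates the memory by a kernel independent of $\Theta$. At $\mathsf{erased}_t$, the controller sees only the time and its memory. The final type thus has law $\nu_\Theta$ for some $m$-state player.

The run in world $(\Theta,c^\star)$ agrees with this one until it uses entrance $c^\star$. A run uses at most $T$ entrances, so this happens with probability at most $T/G$, averaged over $c^\star$. The function $e$ is $1$-Lipschitz in total variation. By (2),
$$\mathbb E_\omega\,\mathrm{err}(\sigma)\ge\alpha\,\mathbb E_\Theta\, e(\nu_\Theta)-T/G.$$
Together with (3), this proves Lemma 1. ∎

## C TABLES THAT DETECT NONUNIFORM MIXTURES

**Lemma 4.** *There are tables satisfying $e(\nu)\ge\theta\|\nu-u\|_1$ for all $\nu$, with the following parameters.*

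*(a) For every $I\ge1$: $N=I+1$ and $\theta=1/(2N)$.*

*(b) For every $m\le I/c_0$: $2m\le N=O(I)$ and $\theta=\Omega(\min\{1,\sqrt{\log(2I/m)/m}\})$.*

*In both cases, one column has zero costs and all cost thresholds are $\Omega(1/I)$.*

*Proof.* It suffices to find $V$ such that
$$\max_i(Vx)_i\ge\theta\|x\|_1\quad\text{whenever }\textstyle\sum_jx_j=0,\tag{4}$$
and to set $b_i=(Vu)_i$ for $i\ge1$. Indeed, for feasible $\nu\ne u$, the positive maximum in (4) at $x=\nu-u$ must occur in row $0$. So $u$ is optimal, $b_0=(Vu)_0$, and the bound on $e$ follows.

For (a), take the identity matrix.

For (b), we use a standard form of Kashin's embedding [12]. There is an absolute integer $c_1$ such that, for every $p$, some $y_1,\dots,y_{c_1p}\in\{\pm1\}^p$ satisfy
$$\frac1{c_1p}\sum_r|\langle y_r,x\rangle|\ge\frac{\|x\|_2}3\qquad\text{for all }x\in\mathbb R^p.\tag{5}$$
To see this, choose the signs independently. For a unit vector $x$, each summand is subgaussian with an absolute constant and has mean in $[1/\sqrt3,1]$. If $c_1$ is large, then with positive probability the average is within $0.1$ of its mean on a $0.1$-net of the sphere of size at most $21^p$. The average is a seminorm. On the whole sphere it is therefore at most $1.1/0.9$, and at least $1/\sqrt3-0.1-0.11/0.9>1/3$.

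Set $c_0=4c_1$ and
$$k=\left\lfloor\log_2\frac{I}{2c_1m}\right\rfloor\ge1,\qquad p=\lceil2m/k\rceil\le2m.$$
The columns are indexed by $0$ and by $(g,h)\in[k]\times[p]$, so $N=kp+1$. The cost rows are indexed by $(r,s)\in[c_1p]\times\{\pm1\}^k$. There are at most $I$ such rows, and we repeat rows to reach $I$.

Column $0$ is $(1,0,\dots,0)$. Column $(g,h)$ has entry $0$ in row $0$ and entry $(2+s_gy_r(h))/3$ in row $(r,s)$. Every cost threshold is then at least $1/6$.

Write a vector with zero sum as $x=(x_0,x^1,\dots,x^k)$, where $x^g\in\mathbb R^p$. By (5) and $|x_0|\le\sum_g\|x^g\|_1$,
$$A:=\max_{r,s}\sum_gs_g\langle y_r,x^g\rangle\ge\frac13\sum_g\|x^g\|_2\ge\frac{\|x\|_1}{6\sqrt p}.$$
Row $0$ of $Vx$ equals $x_0$, and its largest cost row equals $(A-2x_0)/3$. Averaging these with weights $2/5$ and $3/5$ gives $A/5$. Thus (4) holds with $\theta=1/(30\sqrt p)$. Finally, $p\le\max\{1,4m/k\}$ and $k=\Omega(\log(2I/m))$. ∎

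## D PROOF OF MAIN RESULTS

### D.1 Proof of Theorem 1

The weights of $\pi^\star$ are feasible for the estimated table, whose optimal loss is therefore at most $b_0+\xi$. The returned weights $\nu$ satisfy $(\widehat V\nu)_i\le b_i+\xi+\Delta(I,m)$ for every $i$. Passing to the true loss vectors adds at most $\xi$.

**Part (a).** The program defining $b_0$ has $I$ inequalities and one equality, apart from nonnegativity. It thus has an optimal vertex $\beta$ with at most $I+1$ nonzero entries. Conversely, a probability vector with at most $m$ nonzero entries satisfies
$$\|\nu-u\|_1\ge2(1-m/N).\tag{6}$$
Lemma 4(a) then gives $\Delta(I,m)>0$ for $m\le I$.

**Part (b).** Some $j$ has $\beta_j\ge1/(I+1)$. Since $b_i\ge(V\beta)_i\ge\beta_jV_{ij}$, column $j$ has error at most $I/(I+1)$. The identity table attains this value.

**Part (c).** The lower bound follows from (6) and Lemma 4(b). For the upper bound, we use [16, Corollary 5] with the maximum norm. It states that, for $m\le d$, every point in the convex hull of a subset of $[-1,1]^d$ is within $O(\sqrt{\log(2d/m)/m})$ of an average of $m$ points of that subset, repetitions allowed. Apply this to $V\beta$ with $d=I+1$, and note that $\Delta(I,m)\le1$. ∎

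### D.2 Proof of Theorem 2

Let $\delta=\rho=\eta/8$, and take $T$ and the schedule distribution from Lemma 2. Set
$$H_0=12T/\delta,\qquad G=\lceil T/\delta\rceil,\qquad L=\lfloor\delta H/(4T)\rfloor.$$
For $H\ge H_0$, we have $L-1\ge H/H_0$ and $D\le4TL\le\delta H$. Hence
$$\alpha\ge(1-\delta)(1-D/H)\ge1-2\delta.$$
All of $N,T,G,L,1/\rho$ are at most $H$, so the family of Lemma 1 has size $\mathrm{poly}(I,H)$.

For any $\nu$, move the mass outside its $m$ largest entries onto one of those entries. Each coordinate of $V\nu$ changes by at most the mass moved. Therefore
$$e(\nu)\ge\Delta_m(V,b)-\big(1-\mathrm{top}_m(\nu)\big).$$
Lemmas 1 and 2 now give, on some member,
$$\mathbb E\,\mathrm{err}(\widehat\sigma)\ge\alpha\big(\Delta_m(V,b)-3\delta\big)-3\delta\ge\Delta_m(V,b)-\eta.$$
The statement for trajectories follows from $2^{H/H_0}\le2^{L-1}$. ∎

### D.3 Proof of Theorem 3

Use the game of Lemma 3, the appropriate table from Lemma 4, and $L=\lceil H\rceil+1$. Then $D\le H+5$. Since $\gamma\ge1/2$, we have $\gamma^H\ge1/4$ and $\alpha\ge2^{-8}$. Lemmas 1, 3 and 4 give, on some member,
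$$\mathbb E\,\mathrm{err}(\widehat\sigma)\ge\frac{\alpha\theta}7\Big(1-\frac mN\Big)-\frac3G.$$
For each table, the first term has the order claimed in the theorem and is $\Omega(I^{-2})$. Choose $G=O(I^2)$ so that the second term is at most half of it.

The column with zero costs gives the Slater margin. The statement for trajectories follows from $2^H\le2^{L-1}$. ∎

### D.4 Proof of Proposition 1

Let $g(\pi)=\max_{i\ge1}(v_i(\pi)-b_i)_+$. Then $\max_\lambda\Lambda(\pi,\lambda)=v_0(\pi)+Bg(\pi)$, while feasibility gives $\Lambda(\pi^\star,\lambda_k)\le b_0$. The hypotheses imply
$$\frac1K\sum_k\big(v_0(\pi_k)-b_0+Bg(\pi_k)\big)\le2\xi.$$

By linear programming duality, some $\lambda^\star\ge0$ satisfies $\Lambda(\pi,\lambda^\star)\ge b_0$ for all $\pi\in\Pi$. Evaluating this at the Slater policy gives $\|\lambda^\star\|_1\le1/\varphi$. Hence $v_0(\pi_k)-b_0\ge-g(\pi_k)/\varphi$.

Each summand above is therefore at least $g(\pi_k)$. It is also at least $v_0(\pi_k)-b_0$, and so it is at least $\mathrm{err}(\pi_k)$. ∎
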